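# Preconditioning and Uniform Ergodicity of the Stereographic Bouncy Particle Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stereographic Bouncy Particle Sampler (SBPS) is known to be uniformly ergodic for a $d$-dimensional Student target with $\nu>d-\frac12$ degrees of freedom, and $\nu>d-1$ has been conjectured to be the best possible condition. Adaptive versions of the sampler fit the centre and shape of the stereographic projection to the target. We ask whether these parameters change which tails the sampler can handle, and show that they do.

If the projection is correctly centred and the preconditioned scale matrix has $k<d$ distinct eigenvalues, then the SBPS is uniformly ergodic if and only if $\nu>d-k$. If all $d$ eigenvalues are distinct, then for any centre it is uniformly ergodic when $\nu\geq1$ and explosive when $\nu<1$. Thus the conjectured threshold is exact at the parameter which adaptation aims for, whereas almost every other parameter handles the Cauchy distribution in every dimension $d\geq2$. The proofs use a scale-invariant limit of the sampler at the North Pole.

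## 1. Introduction

A Markov chain Monte Carlo (MCMC) algorithm for a target $\pi$ on $\mathbb R^d$ is uniformly ergodic if its burn-in time can be bounded independently of the starting point. This matters most for heavy-tailed targets, where remote states are visited regularly. It is out of reach for any sampler of bounded speed, such as the Bouncy Particle Sampler (BPS) [8].

Yang, Łatuszyński and Roberts [16] obtain uniform ergodicity by projecting $\mathbb R^d$ onto a sphere, so that the tails become a neighbourhood of the North Pole. Their random walk is uniformly ergodic exactly when the projected density is bounded. For a multivariate $t$-distribution (MtD) with $\nu$ degrees of freedom (DoF), this means $\nu\geq d$. Their Stereographic Bouncy Particle Sampler (SBPS) tolerates a mild singularity, and is uniformly ergodic for $\nu>d-\frac12$. They conjecture that the best possible condition is $\nu>d-1$ [16, Corollary 2.1 and Remark 2.2].

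Bell, Łatuszyński and Roberts [3] learn the centre $\mu$ and shape $\Sigma$ of the projection during the run. They steer $\mu$ towards the mean of $\pi$, and $\Sigma$ towards a multiple of its covariance. Their theory for the SBPS uses the same condition on $\nu$, and they single out the additional half DoF as unexpected. Further results on the discrete-time stereographic samplers include error bounds under adaptation [13] and mixing times from warm starts [15].

Other papers reach heavier tails by changing the algorithm. The samplers of [12] and [9] use different maps, which make the transformed density bounded. They are uniformly ergodic for sub-Cauchy tails and for arbitrary polynomial tails respectively. A tempered BPS for heavy tails is studied in [14].

In all of these uniform ergodicity results, the tail condition is unaffected by affine preconditioning. It is natural to ask whether the true threshold for the SBPS is also unaffected. Anisotropy is known to slow down piecewise deterministic samplers [6, 7], so one might expect a well-matched $\Sigma$ to be best. For uniform ergodicity, the opposite holds:

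- for almost every $(\mu,\Sigma)$, we prove that the SBPS is uniformly ergodic for a MtD with $\nu\geq1$, and that it explodes when $\nu<1$;
- for a centred projection and every remaining $\Sigma$, we find the exact threshold, which can be any integer from $1$ to $d-1$;
- in particular, we prove the conjecture of [16] for centred MtDs, and show that $d-1$ is the exact threshold at the parameter sought by adaptation.

The explanation is conservation of angular momentum. Without refreshment, rotational symmetry is known to make the BPS and SBPS reducible [8, 16, 3]. Near the North Pole the particle bounces many times between refreshments, so the same symmetry can trap it there. A mismatched $\Sigma$ removes the symmetry.

In Section 2 we recall the algorithm, and in Section 3 we state the results. In Section 4 we introduce an auxiliary process, the cone process, and use it to build a Lyapunov function. In Section 5 we estimate the time needed to leave the North Pole and prove the main theorems. Two supporting lemmas and an algebraic rank computation are proved in the appendices.

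## 2. Stereographic MCMC

Throughout, $d\geq2$. The letters $c$ and $C$ denote positive constants which may change from line to line.

### 2.1. The Stereographic Projection

Let $N=(0,\dots,0,1)$, and let $\gamma=(\mu,\Sigma)$ with $\mu\in\mathbb R^d$ and $\Sigma$ positive definite. The projection from $\mathbb S^d\setminus\{N\}$ to $\mathbb R^d$, and the projected density, are

$$
x=\mu+\Sigma^{1/2}\frac{z_{1:d}}{1-z_{d+1}},\qquad \pi_\gamma(z)\propto\pi(x)(1-z_{d+1})^{-d}. \tag{2.1}
$$

We write $U_\gamma=-\log\pi_\gamma$ and $r=\|z-N\|$. Our main example is the MtD with location $x_*$ and positive definite scale matrix $S$,

$$
\pi(x)\propto\left(1+\nu^{-1}(x-x_*)^TS^{-1}(x-x_*)\right)^{-(d+\nu)/2}.
$$

We call it *centred* if $\mu=x_*$.

### 2.2. The Stereographic Bouncy Particle Sampler

A state of the SBPS is a pair $\xi=(z,v)$, where $z\neq N$ and $v$ is a unit tangent vector at $z$. The particle flies along great circles at unit speed. At rate $(v\cdot\nabla U_\gamma)^+$ it bounces, reflecting $v$ in the hyperplane orthogonal to the spherical gradient $\nabla U_\gamma$. At a constant rate $\lambda_{\rm ref}>0$, it refreshes $v$ uniformly.

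We write $P^t$ for the transition kernel, and $\bar\pi$ for the law under which $z\sim\pi_\gamma$ and $v$ is uniform given $z$. The *unrefreshed process* is the one with $\lambda_{\rm ref}=0$, and $\mathcal L_\gamma$ denotes its generator.

The algorithm is defined only until it reaches $N$, which corresponds to $\|x\|=\infty$. If this happens in finite time, we say that it *explodes*. Some states must explode when $\pi_\gamma$ has a pole, for instance those near $N$ and aimed exactly at it. We therefore work on the absorbing set $\mathsf X$ of states from which explosion has probability zero. We call the SBPS *uniformly ergodic* if $\bar\pi(\mathsf X)=1$ and

$$
\sup_{\xi\in\mathsf X}\|P^t(\xi,\cdot)-\bar\pi\|_{\rm TV}\leq Ce^{-ct},\qquad t\geq0.
$$

## 3. The Tail Threshold as a Function of the Parameters

### 3.1. Angular Momentum

Set

$$
A=\Sigma^{1/2}S^{-1}\Sigma^{1/2},\qquad \alpha=d-\nu .
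$$

Let $k$ be the number of distinct eigenvalues of $A$, and let $\Pi_1,\dots,\Pi_k$ be the orthogonal projections onto its eigenspaces. We have $k=1$ exactly when $\Sigma\propto S$. We have $k=d$ for an open set of $\Sigma$ of full measure, since the discriminant of $S^{-1}\Sigma$ is a nonzero polynomial in $\Sigma$.

With $y=z_{1:d}$ and $w=v_{1:d}$, define the angular momenta

$$
\ell_i=\|\Pi_iy\wedge\Pi_iw\|,\qquad \ell=(\ell_1,\dots,\ell_k).
$$

Note that $\|\ell\|\leq r$, and that $\ell_i\equiv0$ if the $i$th eigenvalue is simple.

For a centred MtD, a flight rotates the pair $(\Pi_iy,\Pi_iw)$, and a bounce adds a multiple of $\Pi_iy$ to $\Pi_iw$. The unrefreshed process therefore conserves $\ell$.

We shall see that $\pi_\gamma$ behaves like $r^{-\alpha}$ near $N$, and that on a level set of $\ell$ the radial volume element is $r^{k-1}\,\mathrm dr$ instead of $r^{d-1}\,\mathrm dr$. This suggests that the pole becomes a trap when $\int_0^1r^{k-1-\alpha}\,\mathrm dr$ diverges, that is, when $\nu\leq d-k$.

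### 3.2. Main Results

Our first result needs only the asymptotic form of the target.

**Assumption 3.1.** The density $\pi$ is positive and continuously differentiable. For some $\nu>0$ and positive definite $S$,

$$
\nabla\log\pi(x)=-(d+\nu)\frac{S^{-1}x}{x^TS^{-1}x}+o(\|x\|^{-1}),\qquad\text{as }\|x\|\to\infty.
$$

This holds for every MtD, and for finite mixtures of its translates.

**Theorem 3.2 (Generic Parameters).** *Suppose that Assumption 3.1 holds and $k=d$. Then, for any $\mu$ and any $\lambda_{\rm ref}>0$:*

- *If $\nu>1$, or if $\pi$ is a MtD with $\nu=1$, the SBPS is uniformly ergodic.*
- *If $\nu<1$, the SBPS explodes with positive probability from every state.*

**Theorem 3.3 (Repeated Eigenvalues).** *Suppose that $\pi$ is a centred MtD and $k<d$. Then, for any $\nu>0$ and $\lambda_{\rm ref}>0$, we have $\bar\pi(\mathsf X)=1$, and:*

- *If $\nu>d-k$, the SBPS is uniformly ergodic.*
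- *If $\nu\leq d-k$, then $\operatorname{ess\,sup}_\xi\|P^t(\xi,\cdot)-\bar\pi\|_{\rm TV}=1$ for every $t$.*

For a MtD with $\nu>2$, the parameters recommended in [3] are centred and have $k=1$. When $2<\nu\leq d-1$, the SBPS is therefore uniformly ergodic for almost every $\gamma$, but not for the $\gamma$ being estimated.

The experiment in [3, Section 5.2] uses $d=200$ and $\nu=2$, where the earlier theory requires $\nu>199.5$. By Theorem 3.2, almost every fixed parameter gives a uniformly ergodic SBPS for that target. By [16, Theorem 2.1], no parameter does so for the stereographic random walk.

## 4. The Cone Process

Assumption 3.1 is in force from now on.

### 4.1. A Time Change and a Scaling Limit

On the northern hemisphere we use the coordinate $y=z_{1:d}$. Let $Q=y^TAy$ and $Q_0=\|y\|^2$. Substituting $1-z_{d+1}=Q_0/(1+z_{d+1})$ into (2.1) gives

$$
\nabla_yU_\gamma=\nabla U+o(\|y\|^{-1}),\qquad U(y)=\frac{d+\nu}{2}\log Q-\nu\log Q_0,\qquad y\cdot\nabla U=\alpha. \tag{4.1}
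$$

For a MtD, $U_\gamma-U$ is moreover a smooth function of $(\|y\|,y/\|y\|)$ up to $\|y\|=0$.

The *slowed* process is obtained by multiplying the speed and all the rates by $r$. We denote its time by $u$, so that real time is $\int r\,\mathrm du$. Its rates are bounded and $|\mathrm d\log r/\mathrm du|\leq1$, so it is defined for all $u$. Explosion is the event $\int_0^\infty r\,\mathrm du<\infty$, and it forces $r\to0$.

Flights and reflections preserve the uniform measure on pairs $(z,v)$. Along any path, $\int(\dot U_\gamma)^+-\int(\dot U_\gamma)^-$ is the increment of $U_\gamma$. Hence, starting from $\bar\pi$, a path avoiding $N$ has the same likelihood as the same path run backwards. Summing over paths gives $\bar\pi P^t\leq\bar\pi$, with equality if $\bar\pi(\mathsf X)=1$. In the same way,

$$
\tilde\pi=r^{-1}\bar\pi
$$

is invariant for the slowed process, with or without refreshment.

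Suppose for the rest of this section that $\alpha>0$, so that $\nabla U$ never vanishes. The *cone process* is the unrefreshed Euclidean BPS with potential $U$. We also need its restrictions to $A$-invariant subspaces. We therefore define it for any positive definite $A$ on any $\mathbb R^m$, keeping the numbers $d$ and $\nu$ in (4.1) fixed.

Its states are $\theta=(y,w)\in\mathbb R^m\times\mathbb S^{m-1}$ with $y\neq0$. Its flights and reflections are

$$
\phi_t(y,w)=(y+tw,w),\qquad R(y,w)=(y,w-2H\nabla U),\qquad H=\frac{w\cdot\nabla U}{\|\nabla U\|^2},
$$

and its generator is $\mathcal Lf=w\cdot\nabla_yf+(w\cdot\nabla U)^+(f\circ R-f)$. For this process we write $r=\|y\|$ and $b=y\cdot w$, and we slow it in the same way as the SBPS.

Consider the rescaling

$$
\mathsf D_\epsilon(z,v)=\left(z_{1:d}/\epsilon,\ v_{1:d}/\|v_{1:d}\|\right).
$$

In these coordinates, the flight vector field, bounce rate and reflection of the slowed SBPS converge locally uniformly to those of the slowed cone process as $\epsilon\to0$, by (4.1). For a MtD, they are jointly smooth in $(\epsilon,y,w)$ up to $\epsilon=0$, apart from the positive part in the rate.

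### 4.2. The Directions Generated by Bounces

Call $\theta$ *full* if $(\Pi_iy,\Pi_iw)\neq0$ for every $i$. Flights and reflections act invertibly on each of these pairs, so the set of indices with a nonzero pair never changes. Call $\theta$ *radial* if $y$ and $w$ are parallel, *inward* if $w=-y/\|y\|$, and *regular* if it is full and not inward.

We use the reduced coordinates $(\rho,\omega)\in(0,\infty)^k\times\mathbb S^{k-1}$ given by

$$
\rho_i=\|\Pi_iy\|,\qquad q_i=\frac{\Pi_iy\cdot\Pi_iw}{\rho_i},\qquad\omega=\frac q{\|q\|}, \tag{4.2}
$$

wherever these are defined. When $k=m$, they are local coordinates on the state space.

The next lemma says that bounces move the particle in all $2k-1$ reduced directions, from every full state.

**Lemma 4.1 (Rank of the Bounce Maps).** *Let $k\geq2$ and let $\theta$ be full. For $t\in\mathbb R^{j+1}$, set $\Psi_j(t)=\phi_{t_j}R\,\phi_{t_{j-1}}\cdots R\,\phi_{t_0}\theta$.*

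- *If $j\geq1$, then $\Psi_j(t)$ is not radial for almost every $t$.*
- *If $j\geq2m$, then $(\rho,\omega)\circ\Psi_j$ is defined and is a submersion at almost every $t$.*

The proof is in Appendix B.

From a regular state, the forward flight avoids the origin and $U\to\infty$ along it, so a bounce occurs almost surely. Flight lengths have densities. By Lemma 4.1, when $k\geq2$ the regular states are therefore absorbing, and the process bounces infinitely often from each of them.

We pass from rank to densities as in [1, 5], using the following consequence of the inverse function theorem.

**(S)** Let a family of maps depend continuously, in the $C^1$ sense, on a parameter, and suppose that one of them is a submersion at $t$. For every sufficiently small neighbourhood $W$ of $t$, there is a nonempty open set $O$ such that, for all nearby parameters, the image of Lebesgue measure on $W$ lies between $c\,\mathrm{Leb}|_O$ and $C\,\mathrm{Leb}$.

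### 4.3. A Lyapunov Function

The slowed cone process commutes with dilations, so $\hat\theta=(y/r,w)$ is a Markov process on the compact space $\Theta=\mathbb S^{m-1}\times\mathbb S^{m-1}$. Let $\mathcal L_0$ be its generator. For $g\in C^1(\Theta)$,

$$
r\mathcal L(r^sg)=r^s\mathcal L_sg,\qquad\text{where }\mathcal L_sg=\mathcal L_0g+s\,b\,g\ \text{ on }\Theta.
$$

Building Lyapunov functions $r^sg$ from an angular process is classical [2, 4]. We look for one with $\mathcal L_sg>0$, and allow $g$ to change sign. This lets us treat together the invariant subspaces on which the particle drifts outwards and those on which it drifts inwards.

Call a probability measure $\eta$ on $\Theta$ an *$s$-eigenmeasure* if $\eta(\mathcal L_sg)=0$ for all $g\in C^1(\Theta)$. The operator $\mathcal L_s$ is a smooth vector field plus a bounded operator on $C(\Theta)$, so $C^1(\Theta)$ is a core. The definition is therefore equivalent to

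$$
\mathbb E_\eta\big[r_u^s\,g(\hat\theta_u)\big]=\eta(g)\qquad\text{for all }u\geq0\text{ and bounded measurable }g, \tag{4.3}
$$

where $r_0=1$. If $\Theta$ is partitioned into absorbing sets, each nonzero restriction of $\eta$ is a multiple of an $s$-eigenmeasure. Also, taking $g=1$ in the definition gives

$$
s\,\eta(b)=0. \tag{4.4}
$$

Let $\eta_0\propto e^{-U}\mathrm dy\,\mathrm dw$ be a probability measure on $\Theta$, and note that $\eta_0(b)=0$. Set $\beta_m=\alpha+1-m$.

**Lemma 4.2 (Eigenmeasures).** *Suppose that $A$ has simple spectrum on $\mathbb R^m$.*

(a) *If $\beta_m>0$, every $0$-eigenmeasure $\eta$ carried by the full states has $\eta(b)<0$.*

(b) *If $\beta_m=0$, then $\eta_0$ is stationary and ergodic for $\hat\theta$.*

(c) *If $\beta_m\leq0$ and $0<s<\alpha$, no $s$-eigenmeasure is carried by the full states.*

We show that an eigenmeasure has a density, and then examine the radial flux of its concave powers.

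*Proof.* If $m=1$, then $\beta_1=\alpha>0$, and the process is eventually absorbed in an inward state, where $b=-1$. This gives (a).

Let $m\geq2$ and $\beta=\beta_m$. The inward states and the regular states are both absorbing, so we may treat them separately. An eigenmeasure on the inward states has $\eta(b)=-1$. This agrees with (a), and is excluded by (4.4) when $s>0$. So let $\eta$ be an $s$-eigenmeasure on the regular states, with $0\leq s<\alpha$.

*Absolute continuity.* During each flight, $U$ rises by at most a standard exponential variable, and $U-\alpha\log r$ is bounded. Before the $2m$th bounce we thus have

$$
r_u^s\leq Y:=C\exp\big(\tfrac s\alpha(E_1+\dots+E_{2m})\big),
$$

with $E_i$ independent standard exponentials. The variable $Y$ is integrable.

Let $\mathcal N\subset\Theta$ be a null set, and average (4.3) with $g=\mathbf 1_{\mathcal N}$ over $u\in[T,T+1]$. All the flight lengths, including the last, then have a joint density. By Lemma 4.1, paths with at least $2m$ bounces contribute nothing. Hence

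$$
\eta(\mathcal N)\leq\mathbb E_\eta[Y;\ \text{fewer than }2m\text{ bounces by time }T],
$$

which tends to $0$ as $T\to\infty$. So $\eta=h\,\eta_0$ for some density $h$.

*A flux inequality.* Let $M=e^{-U}\mathrm dy\,\mathrm dw\propto r^{-\beta}\mathrm dr\,\eta_0$ on $(\mathbb R^m\setminus\{0\})\times\mathbb S^{m-1}$. Extend $h$ homogeneously of degree $\beta-s$ in $y$, so that $hM\propto r^{-s}\mathrm dr\,\eta$. For $\psi\in C_c^1(0,\infty)$, integration by parts gives

$$
\iint\mathcal L(\psi g)\,r^{-s}\,\mathrm dr\,\mathrm d\eta=\eta(\mathcal L_sg)\int\psi\,r^{-s-1}\,\mathrm dr. \tag{4.5}
$$

The right side vanishes. The reflection $R$ preserves $M$ and changes the sign of $w\cdot\nabla U$, so we obtain

$$
w\cdot\nabla_yh=(w\cdot\nabla U)^-(h\circ R-h) \tag{4.6}
$$

in the sense of distributions. The right side of (4.6) is locally integrable, so $h$ is locally absolutely continuous along almost every line.

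Take $p\in(0,1)$, $\Phi(h)=(h+\varepsilon)^p$ and $\psi\geq0$. The chain rule and another integration by parts give

$$
-\int\psi'(r)\frac br\,\Phi(h)\,\mathrm dM=\int\psi(r)(w\cdot\nabla U)^-\big[\Phi(h)+\Phi'(h)(h\circ R-h)-\Phi(h\circ R)\big]\mathrm dM.
$$

With $h^*=\max(h,h\circ R)$, the square bracket is at least $\frac12p(1-p)(h\circ R-h)^2(h^*+\varepsilon)^{p-2}$. Let $\varepsilon\to0$, integrate out $r$, and use $(h^*)^p\geq\min(1,h^*)$. This yields

$$
-\big((1-p)\beta+ps\big)\,\eta_0(b\,h^p)\geq c_h\,p(1-p), \tag{4.7}
$$

where, with $0/0=0$,

$$
c_h=\frac12\,\eta_0\!\left((w\cdot\nabla U)^-\,\frac{(h\circ R-h)^2}{(h^*)^2}\min(1,h^*)\right).
$$

*The case of equality.* Suppose $c_h=0$. Then $h\circ R=h$ almost everywhere, and by (4.6) $h$ is constant along almost every line. By Fubini's theorem, almost every starting state $\theta$ satisfies $h(\Psi_{2m}(t))=h(\theta)$ for almost every $t$.

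Apply Lemma 4.1 and (S), with the starting state as parameter. For almost every $\theta$ near a given full state, $h=h(\theta)$ almost everywhere on one fixed open set. So $h$ is almost everywhere constant near each full state. The full states form a connected set, since their complement in $\mathbb R^m\times\mathbb S^{m-1}$ has codimension at least two. Thus $c_h=0$ forces $h$ to be constant, and in particular $s=\beta$.

*Conclusion.* For (a), we have $c_h>0$, and (4.7) gives $\eta_0(bh^p)\leq-c_hp/\beta$. Let $p\to1$.

For (b), the measure $M$ annihilates $\mathcal L(\psi g)$, so the identity (4.5) with $s=0$ shows that $\eta_0$ is stationary. For any stationary law $h\eta_0$, (4.7) gives $c_h=0$, so $h$ is constant. Hence $\eta_0$ is ergodic.

For (c), we again have $c_h>0$. If $\beta<0$, the left side of (4.7) vanishes for some $p\in(0,1)$, a contradiction. If $\beta=0$, then (4.7) gives $\eta_0(bh^p)\leq-c_h(1-p)/s$. By (4.3), $\{h>0\}$ is absorbing up to a null set, so it has full measure by (b). Letting $p\to0$ gives $\eta_0(b)<0$, again a contradiction. ∎

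**Lemma 4.3 (Drift Conditions).** *Let $\alpha>0$.*

(a) *There are $s\in(0,1)$, $C_0>0$ and a smooth function $V$ such that, for all small $r$,*

$$
|V|\leq Cr^s,\qquad r\mathcal L_\gamma V\geq r^s-Cr^s\,\mathbf 1\{r\leq C_0\|\ell\|\}.
$$

(b) *If $k=d$ and $\nu<1$, there are $s\in(0,1)$ and a smooth function $V$ such that, for all small $r$,*

$$
cr^s\leq V\leq Cr^s,\qquad r\mathcal L_\gamma V\leq-r^s.
$$

*Proof.* (a) First consider the cone process on $\mathbb R^k$ whose matrix is diagonal, with the $k$ distinct eigenvalues of $A$ as entries. Partition its states according to the set $I$ of indices with $(y_i,w_i)\neq0$. The part labelled $I$ consists of the full states of a cone process in dimension $|I|$.

We claim that there is no $s$-eigenmeasure for small $s>0$. Otherwise there are $s_n\downarrow0$ and $s_n$-eigenmeasures $\eta_n$, all carried by a single part $I$. Lemma 4.2(c) gives $\beta_{|I|}>0$, and (4.4) gives $\eta_n(b)=0$. A weak limit point $\eta$ is a $0$-eigenmeasure with $\eta(b)=0$, carried by the parts $I'\subset I$. Each of these has $\beta_{|I'|}\geq\beta_{|I|}>0$, so Lemma 4.2(a) gives $\eta(b)<0$. This proves the claim.

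Fix such an $s<1$. If the range of $\mathcal L_s$ missed the open cone of strictly positive functions in $C(\Theta)$, the Hahn–Banach theorem would produce an $s$-eigenmeasure. So $\mathcal L_sg>2$ for some $g\in C^1(\Theta)$, and by approximation we may take $g$ to be a polynomial.

Averaging over the sign changes $(y_i,w_i)\mapsto-(y_i,w_i)$ makes $g$ a polynomial in $y_i^2$, $y_iw_i$ and $w_i^2$. Replace these by $\|\Pi_iy\|^2$, $\Pi_iy\cdot\Pi_iw$ and $\|\Pi_iw\|^2$, to define $g$ in dimension $d$.

A state with $\ell=0$ lies in a subspace spanned by one vector from each eigenspace, and the process on that subspace is the $k$-dimensional one. Hence $\mathcal L_sg>2$ on $\{\ell=0\}\subset\Theta$, and by compactness also where $\|\ell\|$ is small. On the sphere, take $V=\|y\|^s\,g(\mathsf D_{\|y\|}(z,v))$. By Section 4.1, $r\mathcal L_\gamma V=r^s(\mathcal L_sg+o(1))$ as $r\to0$, which gives (a).

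(b) Now $\beta_m\geq1-\nu>0$ for all $m\leq d$, so every $0$-eigenmeasure has $\eta(b)<0$. By the Hahn–Banach theorem, there is a smooth $g$ with $b+\mathcal L_0g<0$ on $\Theta$. For small $s>0$, the function $1+sg$ is positive and

$$
\mathcal L_s(1+sg)=s(b+\mathcal L_0g)+s^2bg<0.
$$

Transfer a large multiple of it to the sphere as in (a). ∎

## 5. Leaving the North Pole

For the unrefreshed process, let $\tau_\delta$ be the first slowed time at which $r\geq\delta$. Let

$$
T_\delta=\int_0^{\tau_\delta}r\,\mathrm du
$$

be the real time until it either leaves the cap $\{r<\delta\}$ or explodes. We write $\mathbb P_z$ for a start at $z$ with uniform velocity.

**Proposition 5.1 (Escape and Trapping).**

(a) *Suppose that $k=d$, or that $\pi$ is a centred MtD with $\nu>d-k$. Then there is $\delta>0$ such that $\mathbb P_z(T_\delta\leq1)\geq\frac12$ for every $z$.*

(b) *Suppose that $\pi$ is a centred MtD with $\nu\leq d-k$. Then, for every small $\delta>0$ and every $T<\infty$,*

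$$
\lim_{\epsilon\to0}\ \operatorname*{ess\,sup}_{r(z)\leq\epsilon}\ \mathbb P_z(T_\delta\leq T)=0.
$$

We prove this in the next two subsections.

### 5.1. The Direct Cases

*The case $\alpha>0$ and $\ell=0$.* If $\ell$ remains zero along the path, Lemma 4.3(a) and Dynkin's formula give $\mathbb E_\xi\int_0^{\tau_\delta}r^s\,\mathrm du\leq C\delta^s$. Hence

$$
\mathbb E_\xi T_\delta\leq C\delta \tag{5.1}
$$

for small $\delta$. This covers every state when $k=d$, so Markov's inequality gives (a) in that case.

*The case $\alpha\leq0$.* Let $e$ be the unit vector along $\nabla U_\gamma$. By (4.1), the last coordinate of $\nabla U_\gamma$ tends to $-\alpha$ at $N$, so

$$
\mathcal L_\gamma(-v_{d+1})=1-2\alpha\big((v\cdot e)^+\big)^2+o(1).
$$

Since $|v_{d+1}|\leq r$, we obtain (5.1) for every state. This calculation works whenever $\alpha<\frac12$, which is the range covered in [16].

*The case $k=1$ and $0<\alpha<1$.* Here $v\cdot e=\dot r+o(1)$, where $\dot r\in[-1,1]$ is the radial velocity. Thus

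$$
\mathcal L_\gamma(\alpha r-v_{d+1})=1+\alpha\dot r-2\alpha(\dot r^+)^2+o(1)\geq1-\alpha+o(1),
$$

and (5.1) follows again.

*The case $k=1$ and $\alpha\geq1$.* The density $\pi_\gamma$ is a function of $r$ alone. It is comparable to $r^{-\alpha}$, and is decreasing for $r\leq\delta$. Within the cap, bounces reverse $\dot r$, and all the great circles followed have the same closest approach $r_0$ to $N$. Almost surely, $0<r_0\leq r(z)$.

An outward flight from radius $a$ reaches $a'\in[a,\delta]$ with probability comparable to $(a/a')^\alpha$. So the process visits $r_0$ before $\delta$, except with probability at most $C(r(z)/\delta)^\alpha$.

Let $\psi=\mathbb Ee^{-T_\delta}$ for a start at $r_0$. Let $r_1$ be the radius of the first bounce, capped at $\delta$. Then

$$
\psi\leq\mathbb P(r_1=\delta)+\psi\,\mathbb Ee^{-(r_1-r_0)}.
$$

It follows that

$$
\psi\leq\frac{\mathbb P(r_1=\delta)}{\int_{r_0}^\delta e^{-(a-r_0)}\mathbb P(r_1>a)\,\mathrm da}\leq\frac{C\delta^{-\alpha}}{\int_{r_0}^\delta a^{-\alpha}\,\mathrm da}.
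$$

This tends to $0$ with $r_0$, which proves (b) for $k=1$.

### 5.2. Level Sets of the Angular Momentum

It remains to treat a centred MtD with $\alpha>0$ and $2\leq k<d$. Put $\beta=\alpha+1-k$, so that $\nu>d-k$ if and only if $\beta<1$. We control escape probabilities through the Dirichlet form, in the spirit of the comparison between a non-reversible chain and its symmetrisation [11].

Let $K$ be the kernel of the slowed unrefreshed process after an independent $\mathrm{Exp}(1)$ time. It commutes with the group $G$ of orthogonal maps preserving each eigenspace of $A$. We use the coordinates (4.2) with $w=v_{1:d}$. A state with $r\leq1$ is then determined up to $G$ by $(\rho,\omega,\ell)$, with $(\rho,\omega)$ in

$$
\Omega_\ell=\Big\{(\rho,\omega):\ \sum_i\ell_i^2/\rho_i^2<1\Big\}.
$$

**Lemma 5.2 (Invariant Measures on Level Sets).** *For each small value $\ell\neq0$, the corresponding level set carries a finite $K$-invariant measure $\tilde\pi_\ell=r^{-1}\bar\pi_\ell$. On $\{r\leq1\}$, the density of $\bar\pi_\ell$ in $(\rho,\omega)\in\Omega_\ell$ is comparable, uniformly in $\ell$, to*

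$$
\|\rho\|^{-\alpha}\Big(1-\sum_i\ell_i^2/\rho_i^2\Big)^{(k-2)/2}.
$$

*Moreover, $\sup_\ell\tilde\pi_\ell(r\geq\delta)<\infty$ for each $\delta>0$. If $\beta<1$, then $\bar\pi_\ell(r\leq a)\leq Ca^{1-\beta}$.*

*Proof.* Let $\bar z=(\rho,z_{d+1})$ and $\bar v=(q,v_{d+1})$. The constraints on a state become

$$
\|\bar z\|=1,\qquad\bar z\cdot\bar v=0,\qquad\|\bar v\|^2=1-\sum_i\ell_i^2/\rho_i^2.
$$

On an eigenspace of dimension $d_i\geq2$, polar coordinates turn Lebesgue measure for $(\Pi_iy,\Pi_iw)$ into a multiple of

$$
\rho_i^{d_i-1}\,\mathrm d\rho_i\,\mathrm dq_i\,(\ell_i/\rho_i)^{d_i-2}\,\frac{\mathrm d\ell_i}{\rho_i}=\ell_i^{d_i-2}\,\mathrm d\ell_i\,\mathrm d\rho_i\,\mathrm dq_i .
$$

Hence $\bar\pi=\int\bar\pi_\ell\prod_{i:d_i\geq2}\ell_i^{d_i-2}\,\mathrm d\ell_i$. Here $\bar\pi_\ell$ is $G$-invariant, and has density $C\pi_\gamma\|\bar v\|^{k-2}$ with respect to the uniform measure on pairs $(\bar z,\bar v/\|\bar v\|)$. The stated bounds follow, since $\|\bar v\|^{k-2}\leq1$.

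As $\ell$ is conserved and $\tilde\pi K=\tilde\pi$, we have $\tilde\pi_\ell K=\tilde\pi_\ell$ for almost every $\ell$. By dominated convergence and $r\geq\|\ell\|$, the map $\ell\mapsto\tilde\pi_\ell$ is weakly continuous for $\ell\neq0$. Since $K$ is Feller, invariance extends to every $\ell\neq0$. ∎

Call a sequence of states $\xi_n$ *admissible* if $\epsilon_n=r(\xi_n)\to0$ and $\mathsf D_{\epsilon_n}\xi_n$ converges to a regular state $\theta$. Fix such a sequence, with angular momenta $\ell^n\neq0$, and let $\ell^*=\lim\ell^n/\epsilon_n$. For bounded $G$-invariant $f$, write

$$
f^a(\rho,\omega)=f(a\rho,\omega,\ell^n),\qquad \mathcal E_n(f)=\frac12\iint\big(f(\xi')-f(\xi)\big)^2K(\xi,\mathrm d\xi')\,\tilde\pi_{\ell^n}(\mathrm d\xi).
$$

In the next two proofs, we describe a path by its number of bounces and its rescaled flight lengths. Near a cone path avoiding the origin, the density of these lengths is jointly continuous in the lengths, the scale and the initial state. The endpoint is jointly smooth in the same variables. Both facts follow from Section 4.1.

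**Lemma 5.3 (Comparison Across Scales).** *Every $(\rho^0,\omega^0)\in\Omega_{\ell^*}$ with $\omega^0\neq-\rho^0/\|\rho^0\|$ is the centre of a ball $B$, relatively compact in $\Omega_{\ell^*}$, with the following property. There is $a_0>0$ such that, for large $n$, all $a\in[\epsilon_n,a_0]$ and all bounded $G$-invariant $f$,*

$$
\|f^a-f^{\epsilon_n}\|_{L^2(B)}\leq C\,\mathcal E_n(f)^{1/2}\times
\begin{cases}a^{\beta/2},&\beta>0,\\ \epsilon_n^{\beta/2}\log(1/\epsilon_n),&\beta\leq0.\end{cases}
$$

*Proof.* The points $(\rho^0,\omega^0,t\ell^*)$, $0\leq t\leq1$, are represented by a compact set of regular cone states. From each of them, there is positive probability of at least $2d$ bounces before the exponential time. By Lemma 4.1, we can choose flight lengths at which the density is positive and the endpoint map is a submersion.

By (S) and compactness, there are a ball $B'$ about $(\rho^0,\omega^0)$ and a number $a_0>0$ with the following property. For large $n$ and $a\in[\epsilon_n,a_0]$, there is a probability measure $\chi_{n,a}$ such that

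$$
K(\xi,\cdot)\geq c\,\chi_{n,a}\quad\text{modulo }G,
$$

for all states $\xi$ on the level $\ell^n$ with $(\rho/a,\omega)\in B'$. By Lemma 5.2, $\tilde\pi_{\ell^n}$ has density at least $ca^{-\beta}$ in the variables $(\rho/a,\omega)\in B'$. Jensen's inequality then gives

$$
\|f^a-\chi_{n,a}(f)\|_{L^2(B')}^2\leq Ca^\beta\mathcal E_n(f).
$$

Let $B$ be the concentric ball of half the radius. Choose $\vartheta>1$ so that dilating $\rho$ by any factor in $[1,\vartheta]$ maps $B$ into $B'$. Then

$$
\|f^{a'}-f^a\|_{L^2(B)}\leq Ca^{\beta/2}\mathcal E_n(f)^{1/2},\qquad a\leq a'\leq\vartheta a.
$$

Summing over the scales $\vartheta^j\epsilon_n$ proves the lemma. ∎

We apply this to escape probabilities. Given $\delta$ and a $G$-invariant function $\kappa$ with values in $[0,1]$, kill the $K$-chain with probability $\kappa(\xi)$ whenever it is at a state $\xi$ with $r<\delta$. Let $f$ be the probability that it reaches $\{r\geq\delta\}$ alive. Thus $f=1$ on $\{r\geq\delta\}$, and $f=(1-\kappa)Kf$ elsewhere.

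By invariance, $\int(Kf-f)\,\mathrm d\tilde\pi_{\ell^n}=0$ and $\mathcal E_n(f)=\int(1-f)(Kf-f)\,\mathrm d\tilde\pi_{\ell^n}$. Therefore

$$
\mathcal E_n(f)\leq\int_{r<\delta}\kappa\,Kf\,\mathrm d\tilde\pi_{\ell^n}\leq\tilde\pi_{\ell^n}(r\geq\delta). \tag{5.2}
$$

The $K$-chain samples the slowed process at Poisson times, and that process needs time at least $\log2$ to go from $\delta$ to $2\delta$. By Poisson thinning, for $r(\xi)<\delta$,

$$
\frac{1-\kappa(\xi)}2\,\mathbb E_\xi\Big[e^{-\int_0^{\tau_{2\delta}}\kappa\,\mathrm du};\,\tau_{2\delta}<\infty\Big]\leq f(\xi)\leq\mathbb E_\xi\Big[e^{-\int_0^{\tau_\delta}\kappa\,\mathrm du};\,\tau_\delta<\infty\Big]. \tag{5.3}
$$

**Lemma 5.4 (Transfer to the Starting State).** *Let $f_n$ correspond to $(\delta_n,\kappa_n)$. Suppose that $\delta_n/\epsilon_n\to\infty$, and that $\kappa_n\to0$ uniformly on $\{r\leq C\epsilon_n\}$ for every $C$. If $f_n^{\epsilon_n}$ converges to a constant $f_\infty$ locally in measure on $\Omega_{\ell^*}$, then $f_n(\xi_n)\to f_\infty$.*

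*Proof.* Fix $\varepsilon>0$. Choose $i$ so large that, with probability greater than $1-\varepsilon$, the slowed cone process from $\theta$ bounces at least $2d$ times before an independent $\mathrm{Gamma}(i,1)$ time. By Lemma 4.1, its flight lengths then lie, with probability greater than $1-\varepsilon$, in a finite union of compact sets on which the path avoids the origin and the endpoint map is a submersion into $\Omega_{\ell^*}$.

Now apply (S). For large $n$, apart from mass $\varepsilon$, the law of $(\rho/\epsilon_n,\omega)$ under $K^i(\xi_n,\cdot)$ is bounded by $C\,\mathrm{Leb}$ on a fixed compact subset of $\Omega_{\ell^*}$. Hence

$$
\limsup_n|K^if_n(\xi_n)-f_\infty|\leq\varepsilon.
$$

Finally, $|\mathrm d\log r/\mathrm du|\leq1$, so the probability of being killed or reaching $\delta_n$ within $i$ steps tends to zero. Thus $f_n(\xi_n)-K^if_n(\xi_n)\to0$. ∎

*Proof of Proposition 5.1 in the remaining case.* Given positions $z_n\to N$, pass to a subsequence along which their direction from $N$ converges. Draw all the initial velocities by parallel transport of a single uniform unit vector at $N$. The resulting sequence of states is almost surely admissible. If no $\Pi_iy$ vanishes at $z_n$, which holds for almost every position, then also $\ell^n\neq0$ almost surely.

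Arguing by contradiction, with bounded convergence and the monotonicity of $T_\delta$ in $\delta$, it is enough to prove two statements about admissible sequences:

- (a′) If $\beta<1$ and $\sqrt{\epsilon_n}\leq\delta_n\to0$, then $T_{\delta_n}\to0$ in probability.
- (b′) If $\beta\geq1$ and $\ell^n\neq0$, then $T_{2\delta}\to\infty$ in probability for each small fixed $\delta$.

By (5.1), we may assume $\ell^n\neq0$ in (a′) as well. Let $B$ be any ball from Lemma 5.3. These balls cover $\Omega_{\ell^*}$ up to a null set.

*The case $0<\beta<1$.* Take $\kappa_n=\min(r,1)$. By (5.2) and Lemma 5.2, $\mathcal E_n(f_n)\leq C\delta_n^{1-\beta}$. When $a$ is a large fixed multiple of $\delta_n$, we have $f_n^a=1$ on $B$. So Lemma 5.3 gives

$$
\|1-f_n^{\epsilon_n}\|_{L^2(B)}\leq C\delta_n^{1/2}\to0.
$$

Lemma 5.4 and (5.3) give $\mathbb E_{\xi_n}e^{-T_{\delta_n}}\to1$, which is (a′).

*The case $\beta\leq0$.* With $s$ and $C_0$ from Lemma 4.3(a), take

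$$
\kappa_n=\epsilon_n^{s/2}\,\mathbf 1\{r\leq C_0\|\ell^n\|\}.
$$

Since $r\geq\|\ell^n\|$ on the level set and $\|\ell^n\|\leq\epsilon_n$, (5.2) and Lemma 5.2 give

$$
\mathcal E_n(f_n)\leq C\epsilon_n^{s/2}\|\ell^n\|^{-\beta}\leq C\epsilon_n^{s/2-\beta}.
$$

As in the previous case, $\|1-f_n^{\epsilon_n}\|_{L^2(B)}\leq C\epsilon_n^{s/4}\log(1/\epsilon_n)$, and so $f_n(\xi_n)\to1$.

Let $\sigma_n$ be the time at which $\int\kappa_n\,\mathrm du$ reaches $1$. By (5.3), $\mathbb P_{\xi_n}(\tau_{\delta_n}<\sigma_n)\to1$. Before $\sigma_n$, the slowed process spends time at most $\epsilon_n^{-s/2}$ in $\{r\leq C_0\|\ell^n\|\}$. Lemma 4.3(a) and Dynkin's formula therefore give

$$
\mathbb E_{\xi_n}\int_0^{\min(\tau_{\delta_n},\sigma_n)}r^s\,\mathrm du\leq C\delta_n^s+C\epsilon_n^{s/2}\to0.
$$

Since $r\leq r^s$ in the cap, this proves (a′).

*The case $\beta\geq1$.* Take $\delta_n=\delta$ and $\kappa_n=\min(r,1)$. By (5.2),

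$$
\mathcal E_n(f_n)\leq C,\qquad\int_{r<\delta}f_n\,\mathrm d\bar\pi_{\ell^n}\leq C.
$$

Consider the scales $a_j=2^j\epsilon_n\leq\sqrt{\epsilon_n}$, whose number is of order $\log(1/\epsilon_n)$. The sets $\{(\rho/a_j,\omega)\in B\}$ have bounded overlap. On each of them, $\bar\pi_{\ell^n}$ has density at least $ca_j^{1-\beta}\geq c$ in the rescaled variables. So, for some $j$,

$$
\|f_n^{a_j}\|_{L^1(B)}\leq C/\log(1/\epsilon_n).
$$

By Lemma 5.3, $\|f_n^{a_j}-f_n^{\epsilon_n}\|_{L^2(B)}\leq C\epsilon_n^{\beta/4}$. Thus $f_n^{\epsilon_n}\to0$ in $L^1(B)$, and Lemma 5.4 gives $f_n(\xi_n)\to0$.

Since $r\geq\|\ell^n\|>0$, we have $T_{2\delta}=\infty$ whenever $\tau_{2\delta}=\infty$. So (5.3) gives $\mathbb E_{\xi_n}e^{-T_{2\delta}}\to0$, which is (b′). ∎

### 5.3. Proving the Main Results

We need two more lemmas, both proved in Appendix A. Let $O_*$ be the set of states whose position is within geodesic distance $1/20$ of the South Pole.

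**Lemma 5.5 (Non-Explosion).** *We have $\bar\pi(\mathsf X)=1$ in each of the following cases:*

- *$\nu>1$;*
- *$\pi$ is a centred MtD and $k<d$;*
- *$\pi$ is a MtD with $\nu=1$, and $k=d$.*

**Lemma 5.6 (Minorisation Away from the Pole).** *For each $\delta\in(0,1)$ there is $c>0$ such that $P^t(\xi,\cdot)\geq c\,\bar\pi(\cdot\cap O_*)$ whenever $r(\xi)\geq\delta$ and $5\leq t\leq7$.*

*Proof of Theorems 3.2 and 3.3.* In every case where uniform ergodicity is claimed, Lemma 5.5 shows that $\bar\pi(\mathsf X)=1$, so $\bar\pi$ is invariant. Take $\delta<1$ as in Proposition 5.1(a), and start from $\xi\in\mathsf X$.

With probability $(1-e^{-\lambda_{\rm ref}})e^{-\lambda_{\rm ref}}$, the first refreshment occurs by time $1$ and is followed by a unit of time with no refreshment. Given this, with probability at least $\frac12$ the process reaches $\{r\geq\delta\}$ or explodes during that unit of time. Explosion has probability zero from $\xi$. By Lemma 5.6 and the strong Markov property,

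$$
P^7(\xi,\cdot)\geq c\,\bar\pi(\cdot\cap O_*),\qquad\xi\in\mathsf X.
$$

This is Doeblin's condition, and uniform ergodicity follows.

Next, let $\pi$ be a centred MtD with $\nu\leq d-k$. Fix $t$ and $\varepsilon>0$. Choose $j$ so that more than $j$ refreshments occur by time $t$ with probability at most $\varepsilon$. Choose a small $\delta_{j+1}$ with $\bar\pi(r<\delta_{j+1})\leq\varepsilon$. By Proposition 5.1(b), we can successively choose smaller radii $\delta_j>\dots>\delta_0$ such that

$$
\mathbb P_z(T_{\delta_{i+1}}\leq t)\leq\frac\varepsilon{j+1}\qquad\text{for almost every }z\text{ with }r(z)<\delta_i.
$$

Start the SBPS from $\bar\pi(\cdot\mid r<\delta_0)$. Since $\bar\pi$ is invariant, the position at each refreshment has an absolutely continuous law. So $r<\delta_{j+1}$ at time $t$ with probability at least $1-2\varepsilon$. The distance from $\bar\pi$ is then at least $1-3\varepsilon$, and by convexity so is the essential supremum over starting states. This completes Theorem 3.3.

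Finally, let $k=d$ and $\nu<1$, and fix a small $\delta$. Lemma 4.3(b) gives

$$
\mathbb P_\xi(\tau_\delta<\infty)\leq C\big(r(\xi)/\delta\big)^s,\qquad\mathbb E_\xi T_\delta\leq Cr(\xi)^s.
$$

From any state close enough to $N$, the unrefreshed process therefore explodes by time $1$ with probability at least $\frac12$. The SBPS does so with probability at least $\frac12e^{-\lambda_{\rm ref}}$. From any other state, it has positive probability of refreshing and then flying north into this region without a further event. This completes Theorem 3.2. ∎

## 6. Discussion

We have shown that the tails which the SBPS can handle depend on the symmetry shared by the target and the projection. For a centred MtD, each independent coincidence between eigenvalues of $A$ adds one to the threshold $d-k$. With no coincidences, the only remaining limit is explosion below $\nu=1$. These results concern worst-case burn-in, and do not conflict with the benefits of matched parameters in the bulk of the target reported in [3].

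Several questions remain open.

- *Off-Centre Projections:* We have not found the threshold when $k<d$ and $\mu\neq x_*$. In Theorem 3.3, $d-k$ is the dimension of a typical orbit of the symmetry group of $\pi_\gamma$. We conjecture that this description also holds off-centre, for $\nu\geq1$. It would give the threshold $d-2$ when $\Sigma\propto S$.
- *Quantitative Bounds:* Our constants come from compactness arguments and are not explicit. Their dependence on $d$ and on the gaps between eigenvalues would decide whether a deliberate mismatch is useful in practice.
- *Adaptive Schemes:* For $\nu\leq d-1$, the simultaneous minorisation used in [3] cannot hold on any parameter set containing the matched parameter. One could instead try to design schemes which keep the eigenvalues of $A$ apart.
- *General Tails:* The conjecture in [16] is stated for all targets satisfying a bound on $x\cdot\nabla\log\pi$. We have not proved it in that generality.

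## Appendix A. Further Details

### A.1. Non-Explosion

*Proof of Lemma 5.5.* If $\nu>1$, then $\tilde\pi$ is finite, because $\pi_\gamma=r^{-\alpha+o(1)}$. By the Poincaré recurrence theorem, the slowed process almost surely does not converge to $N$.

For a centred MtD with $k<d$, almost every state has $\ell\neq0$. From such a state, $r\geq\|\ell\|$ until the next refreshment. Since $\bar\pi P^t\leq\bar\pi$, the state after each refreshment has an absolutely continuous law, so the same bound applies again. There are finitely many refreshments in bounded time, so there is no explosion.

Now let $\pi$ be a MtD with $\nu=1$ and $k=d$, so that $\beta_d=0$. Run the slowed process under the stationary $\sigma$-finite measure $\mathbb P_{\tilde\pi}$. On the event $\mathcal T=\{r\to0\}$, let $\sigma_a$ be the last time at which $r\geq a$, with $\sigma_a=0$ if there is none. By stationarity,

$$
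\mathbb P_{\tilde\pi}(\mathcal T,\ 0<\sigma_a\leq t)=c_at
$$

for some finite $c_a\geq0$.

We claim that $c_a\leq c_{a'}$ for $a'<a$. With the extra condition $\sigma_{a'}\leq\sigma_a+L$, the measure above is still linear in $t$, and is at most $c_{a'}(t+L)$. Letting $t\to\infty$ and then $L\to\infty$ proves the claim.

On the other hand,

$$
c_at\leq\mathbb P_{\tilde\pi}\Big(r_t\leq a\leq\max_{u\leq t}r_u\Big).
$$

This event is closed and requires $|\log(r_0/a)|\leq t$. Under $\mathsf D_a$, as $a\to0$, the measure $\tilde\pi$ converges locally to $Cr^{-1}\mathrm dr\,\eta_0$. The process converges weakly to the slowed cone process, since its refreshment rate is $\lambda_{\rm ref}r$. Therefore

$$
\sup_ac_a=\lim_{a\to0}c_a\leq\frac Ct\,\mathbb E_{\eta_0}\Big[\max_{u\leq t}\log(r_u/r_t)\Big],
$$

where the expectation refers to the slowed cone process.

For that process, $\log r_u$ is the time integral of the bounded function $b(\hat\theta)$, and $\eta_0(b)=0$. By Lemma 4.2(b) and the ergodic theorem, the right side tends to zero as $t\to\infty$. So every $c_a$ vanishes, and $\mathcal T$ is null. ∎

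### A.2. Minorisation Away from the Pole

We use the standard argument with two refreshments; compare [8, 10].

*Proof of Lemma 5.6.* The bounce rate is bounded on $\{r\geq\delta/2\}$. With probability bounded below, the process refreshes within time $\delta/2$ to a direction within angle $1/100$ of due south. It then enters $O_*$ by time $4$, if no other event occurs. By iteration, it is enough to prove the minorisation for $\xi\in O_*$ and $t\in[\frac12,1]$.

Paths of this length stay in the southern hemisphere. Condition on the first event being a refreshment at a time $t_1\leq1/20$ and position $z_1$, and put $t'=t-t_1$. Consider the event of exactly one more refreshment and no bounce. On this event, the state $(z_2,v_2)$ just after the second refreshment has a density bounded below on $\{\operatorname{dist}(z_1,z_2)<t'\}$.

The final state is obtained from $(z_2,v_2)$ by flying for time $t'-\operatorname{dist}(z_1,z_2)$. This map is uniformly Lipschitz. Its image contains $O_*$, by the intermediate value theorem applied along the backward flight from any state of $O_*$. A Lipschitz map increases volumes by at most a constant factor, so the final law dominates a multiple of the uniform measure on $O_*$. ∎

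## Appendix B. Proof of Lemma 4.1

We pass to the Zariski closure of the reachable set and find enough vector fields tangent to it. The first of these is found at the complex points of a line where $Q_0$ vanishes.

We use two standard facts. The Zariski closure of the image of a rational map on $\mathbb R^{j+1}$ is irreducible, with dimension equal to the generic rank of the map. A proper algebraic subset of an irreducible set has smaller dimension. Below, "generic" means outside a proper algebraic subset.

### B.1. An Invariant Variety

The map $\Psi_j$ is rational. Let $\mathcal Z_j\subset\mathbb R^m\times\mathbb S^{m-1}$ be the Zariski closure of its image. Call a state *round* if $Q/Q_0$ is constant along its line. This is an algebraic condition, and radial states are round.

We first show that $\mathcal Z_1$ contains a state which is not round. Suppose that $\theta$ is round, with ratio $\lambda$. At each point $y$ of its line,

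$$
y\cdot(A-\lambda)y=w\cdot(A-\lambda)y=0,\qquad\nabla U=\frac{d+\nu}Q(A-\lambda)y+\frac\alpha{Q_0}y.
$$

If the state reflected at $y$ is also round, its velocity is orthogonal to $(A-\lambda)y$ too. Then $H\,\nabla U\cdot(A-\lambda)y=0$, which by the display means $b\,\|(A-\lambda)y\|^2=0$. Since $\theta$ is full and $k\geq2$, this holds at no more than two points of the line.

On a non-radial line, $U$ attains its minimum, and $R$ is the identity there. So if generic states of $\mathcal Z_j$ are not round, then $\mathcal Z_j\subset\mathcal Z_{j+1}$, and generic states of $\mathcal Z_{j+1}$ are not round either. This proves the first assertion of the lemma, and shows that $\mathcal Z_1\subset\mathcal Z_2\subset\cdots$.

Each $\mathcal Z_j$ determines $\mathcal Z_{j+1}$, and each strict inclusion raises the dimension. Hence $\mathcal Z_j=\mathcal Z$ is constant for $j\geq2m$. The set $\mathcal Z$ is invariant under every $\phi_t$ and, where $y\neq0$, under $R$. These maps preserve its nonsingular points and tangent spaces.

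### B.2. Tangent Vector Fields

Write vector fields as pairs of $y$ and $w$ components. For a symmetric matrix $B$, set

$$
F=(w,0),\qquad X_B=(Bw,0),\qquad J=(by,\ y-bw),\qquad\Lambda=Q_0-b^2.
$$

Let $\varpi=\sum_i\mathrm dy_i\wedge\mathrm dw_i$ on $\mathbb R^m\times\mathbb S^{m-1}$. Its kernel is spanned by $F$, and direct calculation gives

$$
\iota_J\varpi=-\tfrac12\mathrm d\Lambda,\qquad\iota_{X_B}\varpi=\tfrac12\mathrm d(w^TBw),\qquad\phi_t^*\varpi=\varpi,\qquad R^*\varpi=\varpi-2\,\mathrm dU\wedge\mathrm dH. \tag{B.1}
$$

At a nonsingular point of $\mathcal Z$, let $\mathcal A$ be the space of covectors $\iota_X\varpi$ with $X$ tangent to $\mathcal Z$. These covectors annihilate $F$, and the spaces $\mathcal A$ are preserved by pullback under $\phi_t$. Since $F$ is tangent, a vector $X$ is tangent if and only if $\iota_X\varpi\in\mathcal A$. We work at generic points, where in particular $FU\neq0$.

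*Step 1: $J$ is tangent.* The field $F'=R_*F$ is tangent and lies in the kernel of $R^*\varpi$. By (B.1),

$$
\iota_{F'}\varpi=2(F'U)\,\mathrm dH-2(F'H)\,\mathrm dU.
$$

We have $F'U=-FU$. Since this covector annihilates $F$, we also have $F'H=-FH$. Therefore

$$
\chi:=Q_0\,\iota_F(\mathrm dU\wedge\mathrm dH)\in\mathcal A. \tag{B.2}
$$

At a fixed generic state, $\phi_t^*\chi$ is a rational function of $t$, and it lies in $\mathcal A$ for all but finitely many real $t$. So it lies in $\mathcal A\otimes\mathbb C$ at every complex $t$ which is not a pole.

The state is not round, so the positive real quadratics $Q_0(y+tw)$ and $Q(y+tw)$ are not proportional. There is thus a complex $t_*$ at which $Q_0=0$ and $Q\neq0$. Now

$$
w\cdot\nabla U=(d+\nu)\frac{w^TAy}Q-\frac{2\nu b}{Q_0},\qquad\|\nabla U\|^2=(d+\nu)^2\frac{y^TA^2y}{Q^2}-\frac{4\nu d}{Q_0}.
$$

Near the complex point $(y+t_*w,w)$ we can therefore write $H=b/(2d)+Q_0H_1$, with $H_1$ holomorphic. The form $Q_0\,\mathrm dU$ is also holomorphic there, and equals $-\nu\,\mathrm dQ_0$ at the point itself. So at that point

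$$
\chi=-\frac\nu{2d}\,\iota_F(\mathrm dQ_0\wedge\mathrm db)=-\frac\nu{2d}\,(2b\,\mathrm db-\mathrm dQ_0)=\frac\nu{2d}\,\mathrm d\Lambda.
$$

As $\Lambda$ is invariant under flights, it follows that $\mathrm d\Lambda\in\mathcal A$. Hence $J$ is tangent.

*Step 2: $X_A$ is tangent.* The field $J'=R_*J$ is tangent, and $\iota_{J'}R^*\varpi=-\frac12\mathrm d(\Lambda\circ R)$. Since $y\cdot\nabla U=\alpha$,

$$
\Lambda\circ R=\Lambda+4\alpha Hb-4\alpha^2H^2.
$$

By (B.1), $\iota_{J'-J}\varpi$ equals $-2\alpha H\,\mathrm db$ plus a combination of $\mathrm dU$ and $\mathrm dH$. Eliminating $\mathrm dH$ with (B.2), we find a covector $\mathrm db+a\,\mathrm dU$ in $\mathcal A$. It annihilates $F$, so $a=-1/FU$. Thus

$$
\mathrm dU-(FU)\,\mathrm db\in\mathcal A.
$$

Also $\mathrm dQ_0-(FQ_0)\,\mathrm db=\mathrm d\Lambda\in\mathcal A$. From the formula for $U$, we conclude that $\mathrm dQ-(FQ)\,\mathrm db\in\mathcal A$. The pullback of this covector under $\phi_t$ is a quadratic in $t$ with leading coefficient $\mathrm d(w^TAw)$. So this coefficient lies in $\mathcal A$, and $X_A$ is tangent.

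*Step 3: brackets.* Brackets of tangent fields are tangent. Write $\bar B=w^TBw$. For commuting symmetric matrices $B$ and $B'$,

$$
Y_B:=[X_B,J]=\big(\bar By+2bBw-By,\ Bw-\bar Bw\big),
$$

$$
[X_{B'},Y_B]=2\bar BX_{B'}+2\bar B'X_B-2X_{BB'}.
$$

Starting from $F=X_I$ and $X_A$, we deduce that $X_B$ and $Y_B$ are tangent for every polynomial $B$ in $A$. In particular, this holds for $B=\Pi_i$.

### B.3. Computing the Rank

Let $e_j=\|\Pi_jw\|^2$ and $b_j=\Pi_jy\cdot\Pi_jw$. If $\Pi_jw$ vanished on $\mathcal Z$, then tangency of $J$ would force $\Pi_jy$ to vanish too. This is impossible, since $\theta\in\mathcal Z$ is full. So generically every $e_j$ is positive. By invariance under flights, generically $b$ and every $\Pi_jy$ are nonzero, so $(\rho,\omega)$ is defined.

We have

$$
X_{\Pi_i}b_j=\delta_{ij}e_j,\qquad X_{\Pi_i}e_j=0,\qquad Y_{\Pi_i}e_j=2(\delta_{ij}-e_i)e_j.
$$

The first matrix has rank $k$. The last has rank $k-1$, because the $e_j$ are positive and sum to one. So the map $(b_j,e_j)_{j\leq k}$ has rank $2k-1$ at generic points of $\mathcal Z$.

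Finally, $\ell$ is constant on $\mathcal Z$, and

$$
q=\Big(1-\sum_i\ell_i^2/\rho_i^2\Big)^{1/2}\omega,\qquad b_j=\rho_jq_j,\qquad e_j=q_j^2+\ell_j^2/\rho_j^2.
$$

The $b_j$ and $e_j$ are thus smooth functions of $(\rho,\omega)$, so $(\rho,\omega)$ also has rank $2k-1$. For $j\geq2m$ and almost every $t$, the point $\Psi_j(t)$ is generic in $\mathcal Z$ and $\mathrm d\Psi_j$ maps onto its tangent space. This proves Lemma 4.1. ∎
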